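# The exact price of one-sided estimation of the fractional derivative of a distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grünwald–Letnikov derivative $F^{(\alpha)}(x)$ of a distribution function depends only on $F$ to the left of $x$. We determine how well it can be estimated when the estimator obeys the same restriction. We take $\alpha>1/2$ and a density in a Sobolev ball of real order $\beta>\alpha-1/2$. We first find the sharp constant in a Kolmogorov-type inequality on the half-line for all such pairs of real orders. For $\beta>1/2$, this gives the exact local asymptotic length of the shortest fixed-length equal-tailed confidence interval at a point of positive density. We then find the exact asymptotic minimax MISE over all one-sided estimators, linear or not. Its constant is the value of a convex problem, which we solve for $\alpha=1,2$ and evaluate asymptotically, as $\beta\to\infty$, for every $\alpha>1/2$.

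## 1 Introduction

A derivative of integer order can be approached from either side. A fractional derivative has a direction: in the Liouville and Grünwald–Letnikov definitions, its value at $x$ is determined by the past of the function. If the observations are lifetimes followed up to time $x$, that past is also all that the statistician has.

Maltz [18] estimated the integer derivatives of a distribution function by central differences of its empirical counterpart. Borla and Protopopescu [4] extended the method to real orders $\alpha>1/2$ and obtained Stone's rate $n^{-4/(2\alpha+3)}$. Their knots are shifted by $\alpha\delta/2$, where $\delta$ is the step, so their estimator looks beyond $x$. This raises the question of how far one can go without looking ahead.

For unrestricted estimators, sharp constants go back to Pinsker [21] and Efromovich and Pinsker [9]. See [7] for non-integer smoothness, [14] for the order $1/2$, and [20] for the parametric rate below that order. Linear minimax estimation at a boundary is studied in [6] for integer orders. For Gaussian signals there is the theory of causal Wiener filtering [24] and its robust version [23], and minimax filtering of the signal itself is related to channel capacity in [19].

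Pointwise problems lead to inequalities between derivatives [8]. The one needed here is due to Taikov [22] on the line and to Gabushin [11] on the half-line. For integer orders, the half-line constant was made explicit by Kalyabin [15] and by Lunev and Oridoroga [16]. Fractional intermediate derivatives on the half-line are considered in [17] and [2]. We know of no earlier formula covering two arbitrary real orders.

In this paper we give such a formula and prove sharp lower bounds for all one-sided estimators over Sobolev balls. The rate of convergence survives the restriction, but the constant does not. In the smoothness class used for the MISE in [4], one-sided estimation asymptotically needs exactly 6 times as many observations for $\alpha=1$, and about 169 times as many for $\alpha=2$.

## 2 One-sided estimators of the derivatives

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and density $f$. Throughout, $\alpha>1/2$ and $\beta>\alpha-1/2$. We put

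$$\nu=\alpha-1,\qquad a=\alpha-\tfrac12,\qquad r=\beta-\nu,\qquad \theta=\frac a\beta,\qquad \gamma=\frac{2a}{2\beta+1}.$$

Thus $0<\theta,\gamma<1$, $r>1/2$ and $2a+2r=2\beta+1$.

Write $\hat h(\xi)=\int h(t)e^{-i\xi t}dt$, and let $D^s$ be the operator with symbol $(i\xi)^s$ (principal branch). Then $F^{(\alpha)}=D^\nu f$. The norms of $L^2(\mathbb R)$ and $L^2(-\infty,0)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_-$. Let $W^\beta$ be the space of real $h$ with $\|h\|+\|D^\beta h\|<\infty$. For such $h$ the function $|\xi|^\nu\hat h$ is integrable, so $D^\nu h(0)$ is a continuous functional on $W^\beta$.

The estimator of [4] is

$$\delta^{-\alpha}\sum_{j\ge0}(-1)^j\binom\alpha jF_n\big(x+(\alpha/2-j)\delta\big),\tag{1}$$

where $F_n$ is the empirical distribution function. We recall two earlier results, which serve only for comparison.

**Theorem 1.** *Under the regularity conditions of [4], the leading terms of the MISE of (1) are*

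$$\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}\,\frac1{n\delta^{2\alpha-1}}+\frac{\alpha^2\delta^4}{24^2}\,\|F^{(\alpha+2)}\|^2 .$$

*Proof.* See [4]. ∎

This corresponds to $\beta=\alpha+1$. If $\|F^{(\alpha+2)}\|^2=L$, the best $\delta$ gives $P_{GL}L^\gamma n^{\gamma-1}$, where

$$P_{GL}=\Big(\frac{\Gamma(2\alpha-1)}{(1-\gamma)\Gamma(\alpha)^2}\Big)^{1-\gamma}\Big(\frac{\alpha^2}{24^2\gamma}\Big)^{\gamma}.$$

**Theorem 2.** *For integers $0\le\nu<\beta$, the best constant in $|h^{(\nu)}(0)|^2\le C(\|h\|_-^2+\|h^{(\beta)}\|_-^2)$ is*

$$\frac1{\sin\pi\theta}\prod_{j=1}^{\nu}\cot^2\frac{\pi j}{2\beta}.$$

*Proof.* See [15, 16]. ∎

**Definition 1.** An estimator $T_n(x)$ is *one-sided* if it is a measurable function of $x$ and of the censored sample $X_1\wedge x,\dots,X_n\wedge x$.

**Definition 2.** A *kernel* is a real function $k\in L^2(\mathbb R)$. It is *one-sided* if it vanishes on $(-\infty,0]$. The associated estimator is

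$$T_n(x)=\frac1n\sum_{j=1}^nk_\delta(x-X_j),\qquad k_\delta(t)=\delta^{-\alpha}k(t/\delta).\tag{2}$$

Constants for one-sided estimation carry the index 1, and their unrestricted counterparts carry the index 2.

Section 3 reduces the trade-off between bias and variance to an inequality, whose best constant is found in Section 4. Section 5 treats pointwise accuracy and Section 6 the MISE. Section 7 constructs the MISE-optimal kernels for $\alpha=1,2$.

## 3 Bias and variance

Call a pair $(k,l)$ of kernels *admissible* if

$$\hat k(\xi)+(i\xi)^\beta\hat l(\xi)=(i\xi)^\nu\quad\text{a.e.}\tag{3}$$

By Parseval's identity, (3) is equivalent to

$$D^\nu h(x)=k*h(x)+l*D^\beta h(x)\qquad\text{for all }h\in W^\beta,\tag{4}$$

at one point $x$, or equivalently at every point. Hence $\|l\|$ controls the bias of (2), while $\|k\|$ controls its variance. If $\hat l_\delta(\xi)=\delta^r\hat l(\delta\xi)$, then $(k_\delta,l_\delta)$ is again admissible, and

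$$\|k_\delta\|=\delta^{-a}\|k\|,\qquad \|l_\delta\|=\delta^{\beta-a}\|l\|.\tag{5}$$

Let $A_2$ be the minimum of $\|k\|^2+\|l\|^2$ over admissible pairs, and let $A_1$ be the minimum when $k$ is one-sided. Minimising at each frequency gives Taikov's constant

$$A_2=\frac1{2\pi}\int\frac{|\xi|^{2\nu}}{1+|\xi|^{2\beta}}\,d\xi=\frac1{2\beta\sin\pi\theta}.$$

We use some standard facts about the half-plane $\operatorname{Re}p>0$ (see [12]). The Laplace transform $k\mapsto\tilde k$ maps $L^2(0,\infty)$ onto the Hardy space $H^2$, and $\tilde k$ has boundary values $\hat k$. The Smirnov class $N^+$ is an algebra containing $H^2$ and all outer functions, in particular all real powers of $p$. A function of $N^+$ with boundary values in $L^j$, $j=1,2$, belongs to $H^j$. The boundary values of a function of $H^1$ have integral zero.

**Lemma 1.** *For $C>0$, the following statements are equivalent.*

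(a) *There is an admissible pair with $k$ one-sided and $\|k\|^2+\|l\|^2\le C$.*

(b) $|D^\nu h(0)|^2\le C(\|h\|_-^2+\|D^\beta h\|_-^2)$ *for all $h\in W^\beta$.*

(c) $|D^\nu h(0)|^2\le C(\|h\|_-^2+\|D^\beta h\|^2)$ *for all $h\in W^\beta$.*

(d) *Every finite sum $g(z)=\sum c_j\lambda_j^{z-1/2}$, with $c_j\in\mathbb C$ and $\lambda_j>0$, satisfies*

$$|g(a)|^2\le C\int_{\mathbb R}\frac{|g(iy)|^2+|g(\beta+iy)|^2}{2\cosh\pi y}\,dy .$$

*Proof.* Assume (a). The function $p^{-\beta}(p^\nu-\tilde k(p))$ lies in $N^+$ and has boundary values $\hat l\in L^2$. So $l$ is one-sided too, and (4) with the Cauchy–Schwarz inequality gives (b). Clearly (b) implies (c).

Under (c), the functional $(h|_{(-\infty,0)},D^\beta h)\mapsto D^\nu h(0)$ has norm at most $\sqrt C$ on a subspace of $L^2(-\infty,0)\oplus L^2(\mathbb R)$. Its Riesz representation is (4) at $x=0$ with $k$ one-sided, which gives (a).

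By analytic continuation, (a) is therefore equivalent to the existence of $k,l\in L^2(0,\infty)$ with $\|k\|^2+\|l\|^2\le C$ and

$$\tilde k(\lambda)+\lambda^\beta\tilde l(\lambda)=\lambda^\nu\qquad\text{for all }\lambda>0.$$

Complex solutions may be replaced by their real parts. By the Riesz theorem, such a pair exists if and only if, for all finite sums,

$$\Big|\sum c_j\lambda_j^\nu\Big|^2\le C\sum_{s\in\{0,\beta\}}\int_0^\infty\Big|\sum c_j\lambda_j^se^{-\lambda_jt}\Big|^2dt .$$

The left side is $|g(a)|^2$. The identity

$$\int_{\mathbb R}\frac{(\lambda/\mu)^{iy}}{2\cosh\pi y}\,dy=\frac{\sqrt{\lambda\mu}}{\lambda+\mu}$$

shows that the integral indexed by $s$ equals $\int|g(s+iy)|^2(2\cosh\pi y)^{-1}dy$. This is (d). ∎

The same argument shows that $A_2$ is the best constant in (c) when $\|h\|_-$ is replaced by $\|h\|$.

## 4 The sharp constant on the half-line

In statement (d), the order of differentiation has become a complex variable, and the problem is one of Szegő type in a strip. A different variational problem is solved by a passage to a strip in [5].

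**Theorem 3.** *For all real $0<a<\beta$ and $\nu=a-1/2$, the best constant in*

$$|D^\nu h(0)|^2\le C\big(\|h\|_-^2+\|D^\beta h\|_-^2\big),\qquad h\in W^\beta,$$

*is $A_1=\rho A_2=\rho/(2\beta\sin\pi\theta)$, where*

$$\rho=\rho_\beta(a)=\exp\Big(2\int_0^\infty\frac{\sinh(at)\,\sinh((\beta-a)t)}{t\,\sinh t\,\cosh(\beta t)}\,dt\Big).\tag{6}$$

*Proof.* We compute the best constant in Lemma 1(d). The function

$$\zeta(z)=\frac{\sin(\pi(z-a)/2\beta)}{\sin(\pi(z+a)/2\beta)},\qquad\text{with}\quad \zeta'(z)=\frac{\pi\sin\pi\theta}{2\beta\sin^2(\pi(z+a)/2\beta)},$$

maps the strip $0<\operatorname{Re}z<\beta$ conformally onto the unit disc and sends $a$ to $0$. Harmonic measure at $a$ is $d\omega=(2\pi)^{-1}|\zeta'|\,dy$ on the two boundary lines. The integral in (d) is thus $\int|g|^2w\,d\omega$, where

$$w=\frac{\pi}{|\zeta'|\cosh\pi y}.$$

Put $\mu=\exp\int\log w\,d\omega$. Each sum $g$ is bounded and analytic in the strip. By Jensen's inequality and the subharmonicity of $\log|g|$,

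$$\int|g|^2w\,d\omega\ge\mu\exp\int\log|g|^2d\omega\ge\mu\,|g(a)|^2 .$$

Conversely, Szegő's theorem [12] states that $\mu$ is the infimum of $\int|\Pi(\zeta)|^2w\,d\omega$ over polynomials $\Pi$ with $\Pi(0)=1$. It remains to approximate $\Pi(\zeta)$ by sums $g$.

The function $\Pi(\zeta(z))$ is bounded and analytic in a slightly wider strip. For $\epsilon>0$, Fourier inversion and a shift of contour give

$$e^{\epsilon z^2}\Pi(\zeta(z))=\int_{\mathbb R} e^{uz}\chi(u)\,du ,$$

where $\chi$ is continuous and $(1+e^{\beta u})|\chi(u)|$ decays exponentially as $|u|\to\infty$. Finite Riemann sums of this integral have the form required in (d), and they converge boundedly and pointwise on the closed strip. The measure $w\,d\omega$ is finite. Dominated convergence, first for the Riemann sums and then as $\epsilon\to0$, shows that the best constant is $A_1=1/\mu$.

To evaluate $\mu$, note that $\log|\zeta'|$ is harmonic on the closed strip and grows at most linearly. Its $\omega$-integral is therefore $\log|\zeta'(a)|=\log(\pi A_2)$. Hence

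$$A_1=A_2\exp\int\log\cosh(\pi y)\,d\omega .$$

Now use the classical formula

$$\log\cosh\pi y=\int_0^\infty\frac{1-\cos2ty}{t\sinh t}\,dt .$$

The bounded harmonic function $\operatorname{Re}\cosh(t(2z-\beta))/\cosh\beta t$ equals $\cos 2ty$ on both lines, so

$$N_a(t):=\int(1-\cos2ty)\,d\omega=1-\frac{\cosh((\beta-2a)t)}{\cosh\beta t}=\frac{2\sinh(at)\sinh((\beta-a)t)}{\cosh\beta t}.$$

Fubini's theorem gives (6). ∎

**Corollary 1.** *We have $\rho_\beta(a)=\rho_\beta(\beta-a)>1$. Whenever the arguments lie in $(0,\beta)$,*

$$\rho_\beta(\tfrac12)=2\beta,\qquad \rho_\beta(a+1)=\rho_\beta(a)\cot^2\frac{\pi(2a+1)}{4\beta}.\tag{7}$$

*For fixed $\alpha>1/2$ and $\beta\to\infty$,*

$$A_1\sim\frac{(2\beta/\pi)^{2\alpha-1}}{(2\alpha-1)\,\Gamma(\alpha)^2}.\tag{8}$$

*Proof.* The first claim is visible in (6). For $a=1/2$, the exponent in (6) is the Frullani integral $\int_0^\infty(\tanh\beta t-\tanh(t/2))\,dt/t=\log2\beta$. Next,

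$$\log\frac{\rho_\beta(a+1)}{\rho_\beta(a)}=2\int_0^\infty\frac{\sinh((\beta-2a-1)t)}{t\cosh\beta t}\,dt .$$

The recursion follows from the formula $\int_0^\infty\frac{\sinh ct}{t\cosh\beta t}dt=\log\tan(\frac\pi4+\frac{\pi c}{4\beta})$, valid for $|c|<\beta$.

For (8), write $N_a(t)=1-\cosh2at+\sinh2at\,\tanh\beta t$. We have $0\le N_a\le1$, and $N_a-2aN_{1/2}=O(t^2)$ as $t\to0$, uniformly in $\beta$. By dominated convergence,

$$\log\rho_\beta(a)-2a\log2\beta\ \longrightarrow\ \ell(a)=\int_0^\infty\frac{1-e^{-2at}-2a(1-e^{-t})}{t\sinh t}\,dt .$$

Here $\ell(0)=\ell(1/2)=0$ and $\ell''(a)=-2\sum_{j\ge0}(a+\frac12+j)^{-2}$. Therefore $\ell(a)=(1-2a)\log\pi-2\log\Gamma(a+\frac12)$. Since $A_2\to1/(2\pi a)$, (8) follows. ∎

Formula (7) recovers Theorem 2. In the case $\beta=\alpha+1$ of Theorem 1, symmetry and (7) give, for every real $\alpha>1/2$,

$$\rho=2(\alpha+1)\cot^2\frac{\pi}{2(\alpha+1)}.\tag{9}$$

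## 5 Pointwise accuracy

We now show that nonlinear estimators cannot avoid the factor $\rho$. The link between such inequalities and confidence statements is that of Donoho [8]; see also [1].

Assume in this section that $\beta>1/2$, so that functions in $W^\beta$ are bounded and continuous. Fix $x$, $L>0$, $\varepsilon\in(0,1/2)$ and a density $f_0\in W^\beta$ with $f_0(x)>0$. Let $\mathcal U_n$ be the set of densities $f$ with

$$\|D^\beta(f-f_0)\|^2\le L,\qquad \sup|f-f_0|\le1/\log n .$$

Let $w_{n,1}$ be the infimum of those $w$ for which some one-sided estimator satisfies, for all $f\in\mathcal U_n$,

$$\Pr\nolimits_f\big(T_n(x)-F^{(\alpha)}(x)>w\big)\le\varepsilon,\qquad \Pr\nolimits_f\big(T_n(x)-F^{(\alpha)}(x)<-w\big)\le\varepsilon.\tag{10}$$

Define $w_{n,2}$ in the same way with arbitrary estimators. Put $z=\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the standard normal distribution function.

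**Theorem 4.** *Under these assumptions, for $i=1,2$ and $n\to\infty$,*

$$w_{n,i}^2\sim A_i\Big(\frac L\theta\Big)^{\theta}\Big(\frac{z^2f_0(x)}{(1-\theta)n}\Big)^{1-\theta}.\tag{11}$$

*In particular, $w_{n,1}/w_{n,2}\to\sqrt\rho$.*

*Proof.* We treat $i=1$. For $i=2$, use the full sample and replace $\|\cdot\|_-$ by $\|\cdot\|$. Put $\sigma^2=f_0(x)/n$.

*Upper bound.* Let $(k,l)$ attain $A_1$. No dilation improves this pair, so (5) gives $\|k\|^2=(1-\theta)A_1$ and $\|l\|^2=\theta A_1$. Use the estimator (2) with

$$\delta^{2\beta}=\frac{\theta z^2\sigma^2}{(1-\theta)L}.$$

Then $n\delta\to\infty$, because $\beta>1/2$. All the following estimates are uniform over $\mathcal U_n$.

By (4), the bias is $-l_\delta*D^\beta f(x)$. The functions $l_\delta/\|l_\delta\|$ tend weakly to zero, so $f_0$ contributes $o(\delta^{\beta-a})$. The absolute bias is thus at most $\delta^{\beta-a}(\sqrt L\,\|l\|+o(1))$.

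Let $Y=k((x-X_1)/\delta)$. Then

$$\delta^{-1}EY^2=\int k(t)^2f(x-\delta t)\,dt\to f_0(x)\|k\|^2,\qquad EY=O(\delta^\alpha)=o(\delta^{1/2}).$$

The standard deviation of (2) is therefore $\sigma\delta^{-a}\|k\|(1+o(1))$. Lindeberg's condition holds, since for $c>0$

$$\delta^{-1}E\big[Y^2;\,|Y|>c\sqrt{n\delta}\,\big]\le\sup f\int_{|k|>c\sqrt{n\delta}}k^2\to0 .$$

Hence, for any $z'>z$ and large $n$, (10) holds with

$$w=\delta^{\beta-a}\sqrt L\,\|l\|+z'\sigma\delta^{-a}\|k\| .$$

At $z'=z$, the square of this expression is the right side of (11).

*Lower bound.* Fix $0<A'<A_1$ and $0<z'<z$. Smooth compactly supported functions with integral zero are dense in $W^\beta$, since the integral can be removed by subtracting a widely spread bump. By Lemma 1(c) and the weighted arithmetic–geometric mean inequality, one such function $h$ satisfies

$$|D^\nu h(0)|^2>A'\Big(\frac{\|h\|_-^2}{1-\theta}\Big)^{1-\theta}\Big(\frac{\|D^\beta h\|^2}{\theta}\Big)^{\theta}.\tag{12}$$

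Here $\|h\|_->0$, since otherwise (4) and (5), with $\delta\to0$, would give $D^\nu h(0)=0$. We may assume $D^\nu h(0)>0$.

Put $h_n(t)=c\,h((t-x)/\delta)$, with $c,\delta>0$ chosen so that

$$\|D^\beta h_n\|^2=L,\qquad \int_{-\infty}^xh_n^2=z'^2\sigma^2 .$$

Then $\delta\asymp n^{-1/(2\beta)}$ and $c\asymp\delta^{\beta-1/2}$, so $f_\pm=f_0\pm h_n$ belong to $\mathcal U_n$ for large $n$. Inequality (12) is invariant under this rescaling. Consequently $d_n=D^\nu h_n(x)$ has a square exceeding the right side of (11) with $A',z'$ in place of $A_1,z$.

Compare the laws of $X_1\wedge x$ under $f_+$ and $f_-$. Their likelihood ratio tends uniformly to 1. Their $\chi^2$-divergence, multiplied by $n$, tends to $4z'^2$; the atom at $x$ contributes only $O(nc^2\delta^2)=O(\delta)$. The log-likelihood ratio of the censored sample is thus asymptotically $N(\pm2z'^2,4z'^2)$. By the Neyman–Pearson lemma, the smallest sum of error probabilities of a test tends to $2\Phi(-z')>2\varepsilon$.

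If (10) held with $w<d_n$, the sign of $T_n(x)-D^\nu f_0(x)$ would give a test with error sum at most $2\varepsilon$. So $w_{n,1}\ge d_n$ for large $n$. Let $A'\uparrow A_1$ and $z'\uparrow z$. ∎

## 6 Mean integrated square error

We return to general $\beta>\alpha-1/2$. For a kernel $k$, put

$$b(k)=\operatorname*{ess\,sup}_\xi|\xi|^{-\beta}\big|(i\xi)^\nu-\hat k(\xi)\big|,$$

so that $b(k_\delta)=\delta^rb(k)$. Define

$$P_1=\min\{\|k\|^2+b(k)^2:\ k\text{ one-sided}\},\tag{13}$$

and let $P_2$ be the minimum over all kernels. The functional is weakly lower semicontinuous and coercive, so the minima are attained; the finiteness of $P_1$ is shown in Theorem 5. By dilation,

$$\min\{\|k\|^2+\lambda\, b(k)^2:\ k\text{ one-sided}\}=\lambda^\gamma P_1\qquad(\lambda>0).\tag{14}$$

Without the restriction, the best kernel for a given $b$ is Pinsker's, $\hat k=(i\xi)^\nu(1-b|\xi|^r)_+$. It gives

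$$P_2=\gamma^{-\gamma}\Big(\frac r{\pi(2\alpha-1)(\alpha+\beta)}\Big)^{1-\gamma}.$$

This kernel is entire and so cannot be one-sided. Hence $P_1>P_2$. Theorem 3 yields quantitative bounds. In them we write $A_1(\beta)$ to display the smoothness order, with $\alpha$ fixed.

**Theorem 5.** *For every $\epsilon>0$,*

$$\frac1{1+2\epsilon}\Big(\epsilon^\theta A_1(\beta)-\frac{2\epsilon}{\pi(2r-1)}\Big)\le P_1\le\big(\pi e(2r+1)\big)^\gamma A_1(\beta+\tfrac12).\tag{15}$$

*Consequently, for each fixed $\alpha>1/2$ and $\beta\to\infty$,*

$$P_1\sim\frac{(2\beta/\pi)^{2\alpha-1}}{(2\alpha-1)\,\Gamma(\alpha)^2},\qquad \frac{P_1}{P_2}\sim\rho .$$

*Proof.* Let $(k,l)$ attain $A_1(\beta+\frac12)$. Put $\eta=1/(2r+1)$ and $k^*=\eta^{-1}\int_1^{1+\eta}k_\delta\,d\delta$. This kernel is one-sided and $\|k^*\|\le\|k\|$. By (3) and the Cauchy–Schwarz inequality,

$$|(i\xi)^\nu-\widehat{k^*}(\xi)|^2\le|\xi|^{2\beta+1}\,\frac{(1+\eta)^{2r+1}}{\eta}\int_0^\infty|\hat l(\delta\xi)|^2d\delta\le c\,|\xi|^{2\beta}\|l\|^2,$$

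where $c=\pi e(2r+1)$. Applying (14) with $\lambda=1/c$ gives the upper bound.

For the lower bound, let $k$ attain $P_1$ and define $l$ by (3). Treating $|\xi|\le1$ and $|\xi|>1$ separately, we find

$$\|l\|^2\le\frac{b(k)^2}\pi+\frac2{\pi(2r-1)}+2\|k\|^2 .$$

By (5) with $\delta^{2\beta}=\epsilon$, we also have $\|k\|^2+\epsilon\|l\|^2\ge\epsilon^\theta A_1(\beta)$. These two inequalities give the lower bound.

Finally let $\beta\to\infty$ and then $\epsilon\to0$ in (15). The asymptotic claims follow from (8), since $P_2$ and $A_2$ both tend to $1/(2\pi a)$. ∎

Let $\mathcal F(\beta,L)$ be the set of densities $f\in W^\beta$ with $\|D^\beta f\|^2\le L$. The next result is the one-sided counterpart of Pinsker's theorem. Its proof combines the least favourable spectra of robust filtering [23] with the van Trees approach to sharp bounds [3, 13].

**Theorem 6.** *Let $\alpha>1/2$, $\beta>\alpha-1/2$ and $L>0$. As $n\to\infty$,*

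$$\inf_{T_n\text{ one-sided}}\ \sup_{f\in\mathcal F(\beta,L)}E_f\|T_n-F^{(\alpha)}\|^2\sim P_1L^\gamma n^{\gamma-1}.$$

*The estimator (2), with $k$ attaining (13) and $\delta=(nL)^{-1/(2\beta+1)}$, has maximal risk at most $P_1L^\gamma n^{\gamma-1}$ for every $n$.*

*Proof.* By Plancherel's theorem, the MISE of (2) is at most $n^{-1}\delta^{-2a}\|k\|^2+L\delta^{2r}b(k)^2$. This proves the second claim. For the lower bound, fix $0<P'<P_1$ and $0<\epsilon<1$.

*Step 1: a nearly least favourable spectrum.* Let $\mathcal S$ be the convex set of even continuous functions $\phi\ge0$ with compact support in $\mathbb R\setminus\{0\}$ and $\frac1{2\pi}\int|\xi|^{2\beta}\phi<1$. Put

$$J(k,\phi)=\|k\|^2+\frac1{2\pi}\int|(i\xi)^\nu-\hat k|^2\phi\,d\xi .\tag{16}$$

This functional is convex and weakly lower semicontinuous in $k$, and affine in $\phi$. Its supremum over $\mathcal S$ is $\|k\|^2+b(k)^2$. The one-sided kernels with $\|k\|^2\le P_1$ form a weakly compact convex set, and $J>P_1$ outside that set. Under these conditions the minimax theorem [10] allows the minimum and the supremum to be exchanged:

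$$\sup_{\phi\in\mathcal S}\ \min_{k\text{ one-sided}}J(k,\phi)=P_1 .$$

Take $\phi$ whose minimum exceeds $P'$, and approximate $\sqrt\phi$ from above by a smooth even function. We obtain a real Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, $\|D^\beta\psi\|<1$ and

$$e_\psi:=\min_{k\text{ one-sided}}\big\{\|k\|^2+\|D^\nu\psi-k*\psi\|^2\big\}>P'.$$

For the minimiser $k$, put $v(t)=(D^\nu\psi-k*\psi)(-t)$ and $h=v*\psi$. The Euler equation reads $k(t)=h(-t)$ for $t>0$. It follows that $D^\nu h(0)=\|v\|^2+\|k\|^2=e_\psi$ and $\|h\|_-^2+\|v\|^2=e_\psi$. Therefore

$$\frac{(D^\nu h(0))^2}{\|h\|_-^2+\|v\|^2}>P',\qquad h=v*\psi .\tag{17}$$

The quotient is continuous in $v\in L^2\setminus\{0\}$, so we may replace $v$ by a smooth compactly supported function and keep (17).

*Step 2: the prior.* Choose a smooth positive density $f_0$ that is proportional to $t^{-2}$ for large $|t|$, equals a constant $M$ on an interval $[0,R]$, and satisfies

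$$MR\ge1-\epsilon,\qquad \|D^\beta f_0\|\le\epsilon\sqrt L .$$

The last condition is obtained by dilating any density with the other properties. Put

$$L'=(1-\epsilon)^2L,\quad \delta=(nL')^{-1/(2\beta+1)},\quad \eta=\frac1{\log n},\quad N=\Big\lfloor\frac R{\eta\delta}\Big\rfloor,\quad c_n^2=\frac M{n\delta}=ML'\delta^{2\beta}.$$

Let $\tau_1,\dots,\tau_N$ be independent, with a fixed smooth compactly supported density of mean 0, variance 1 and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density will do. Define

$$f_\tau=f_0+u_\tau,\qquad u_\tau(t)=c_n\sqrt\eta\sum_{j=1}^N\tau_j\,\psi(t/\delta-j\eta).$$

We have $\int u_\tau=0$. Since $\psi$ and $D^\nu\psi$ are Schwartz functions, uniformly in $\tau$ and $t$,

$$|u_\tau(t)|\le C\delta^\beta\eta^{-1/2}f_0(t),\qquad |D^\nu u_\tau(t)|\le C\delta^r\eta^{-1/2}.\tag{18}$$

So $f_\tau$ is a density for large $n$, and $f_\tau/f_0\to1$ uniformly.

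If $\Lambda$ denotes the autocorrelation function of $D^\beta\psi$, then

$$\|D^\beta u_\tau\|^2=ML'\eta\delta\sum_{i,j}\tau_i\tau_j\Lambda((i-j)\eta).$$

Since $MR\le1$, the mean of this quantity is at most $L'\|D^\beta\psi\|^2<L'$. Its variance is $O(\eta^2\delta^2N/\eta)=O(\delta)$. By Chebyshev's inequality, $f_\tau\in\mathcal F(\beta,L)$ with probability $1-O(\delta)$.

Given a one-sided estimator, truncate $T_n(x)$ to the interval $D^\nu f_0(x)\pm C\delta^r\eta^{-1/2}$. It remains one-sided, and by (18) its error does not increase for any $\tau$. Its loss on $[0,R]$ is now $O(\delta^{2r}/\eta)$. The event $f_\tau\notin\mathcal F(\beta,L)$ thus contributes $o(\delta^{2r})$ to the Bayes risk. The maximal risk of the original estimator is therefore at least

$$\int_0^RB_n(x)\,dx-o(\delta^{2r}),\tag{19}$$

where $B_n(x)$ is the Bayes mean square error of the truncated estimator at $x$.

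*Step 3: the information bound.* For $d\in\mathbb R^N$, let $I_n(\tau,d)$ be the Fisher information of the censored sample in the direction $d$. The target $D^\nu f_\tau(x)$ is affine in $\tau$, so the van Trees inequality [13] gives

$$B_n(x)\ge\frac{(D^\nu u_d(x))^2}{E\,I_n(\tau,d)+(1+\epsilon)\sum d_j^2}.$$

Fix $x\in(0,R)$ and take $d_j=\sqrt\eta\,v(s_j)$, where $s_j=j\eta-x/\delta$. Then

$$u_d(t)=c_nh_n\Big(\frac{t-x}\delta\Big),\qquad h_n(s)=\eta\sum_jv(s_j)\,\psi(s-s_j).$$

For large $n$ the grid $(s_j)$ spans the support of $v$, so these are Riemann sums. Hence $\sum d_j^2\to\|v\|^2$, $D^\nu h_n(0)\to D^\nu h(0)$ and $h_n\to h$ pointwise, with $|h_n(s)|\le C(1+|s|)^{-2}$. By dominated convergence, uniformly in $\tau$,

$$I_n(\tau,d)=\int_{-\infty}^0\frac{M\,h_n(s)^2}{f_\tau(x+\delta s)}\,ds+\frac{M\delta\,\big(\int_{-\infty}^0h_n\big)^2}{\int_x^\infty f_\tau}\ \longrightarrow\ \|h\|_-^2 .$$

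Since $c_n^2\delta^{-2\nu}=ML'\delta^{2r}$, inequality (17) yields

$$\liminf_{n\to\infty}\frac{B_n(x)}{L'\delta^{2r}}\ge\frac{MP'}{1+\epsilon}.$$

Apply Fatou's lemma in (19), using $MR\ge1-\epsilon$ and $L'\delta^{2r}=L'^\gamma n^{\gamma-1}$. Letting $\epsilon\to0$ and $P'\uparrow P_1$ completes the proof. ∎

With arbitrary kernels and the full sample, the same proof gives Pinsker's asymptotic risk $P_2L^\gamma n^{\gamma-1}$.

**Remark.** The lower bounds of Theorems 4 and 6 are unchanged if censoring takes place at $x+s_n$, where $0\le s_n=o(\delta)$ and $\delta$ is the step in the corresponding proof. Indeed, the upper limit of the rescaled information integral becomes $s_n/\delta$, which tends to 0. To gain anything, an estimator must look ahead by at least the order of the step, as (1) does.

## 7 The optimal choice of the kernel

We solve (13) for the density and its first derivative. For $\alpha=1$, the spectrum below is the water-filling spectrum suggested by the causal error formula of Yovits and Jackson [24].

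**Theorem 7.** *For $\alpha=1$ and $\beta>1/2$,*

$$P_1=\gamma^{-\gamma}(2\beta/\pi)^{1-\gamma}=(2\beta+2)^{1-\gamma}P_2 .$$

*For $\alpha=2$ and $\beta>3/2$, let $q>0$ solve $q\arctan q=\beta-1$. Then*

$$P_1=\Big(\frac{1+q^2}\gamma\Big)^{\gamma}\Big(\frac{2(\beta-1+3\beta q^2)}{9\pi}\Big)^{1-\gamma}.$$

*Proof.* Let $Q(p)=1$ if $\alpha=1$, and $Q(p)=p+q$ if $\alpha=2$. Put $b=|Q(i)|$ and

$$m(\xi)=\log^+\frac{|Q(i\xi)|^2}{b^2|\xi|^{2\beta}},\qquad G(p)=\exp\Big(\frac1{2\pi}\int\frac{m(\xi)}{p-i\xi}\,d\xi\Big),\qquad S=\frac QG .$$

The support of $m$ is $[-1,1]$. The function $G$ is outer, $|G|\ge1$ in the half-plane, and $|G(i\xi)|^2=e^{m(\xi)}$. With $m_j=\frac1{2\pi}\int\xi^jm\,d\xi$, we have at infinity

$$\log G=m_0/p-m_2/p^3+O(p^{-5}).$$

For $\alpha=1$, $m_0=2\beta/\pi$. For $\alpha=2$, integration by parts and the equation for $q$ give

$$m_0=\frac2\pi\Big(\beta-1+q\arctan\frac1q\Big)=q,\qquad m_2=\frac{2(\beta-1+3\beta q^2)}{9\pi}-\frac{q^3}3 .$$

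Put $\mathcal E=m_0$ in the first case and $\mathcal E=m_2+q^3/3$ in the second. Expansion at infinity gives, respectively,

$$S=1-\frac{\mathcal E}p+O(p^{-2}),\qquad S=p-\frac{q^2}{2p}+\frac{\mathcal E}{p^2}+O(p^{-3}).\tag{20}$$

Thus $p^\nu-S$ is bounded and $O(1/p)$, so it is the Laplace transform of a one-sided kernel $k$. Since $|S(i\xi)|=\min(|Q(i\xi)|,b|\xi|^\beta)$, we have $b(k)=b$.

Put $\phi=e^m-1$ and $\lambda=\frac1{2\pi}\int|\xi|^{2\beta}\phi<\infty$. On the support of $\phi$ we have $|S|=b|\xi|^\beta$, so the functional (16) satisfies $J(k,\phi)=\|k\|^2+\lambda b^2$.

Let $k+d$ be another one-sided kernel with $b(k+d)<\infty$, so that $|\hat d|\le C|\xi|^\beta$. The term linear in $d$ in $J(k+d,\phi)$ is

$$\frac1\pi\operatorname{Re}\int\overline{(\hat k-\phi S)}\,\hat d\,d\xi=\frac1\pi\operatorname{Re}\int\big[(-p)^\nu-Q(-p)G(p)\big]\,\tilde d(p)\Big|_{p=i\xi}d\xi .$$

On the axis, the bracket is $O(|\xi|^{-\beta})$ near zero and $O(1/|\xi|)$ at infinity. The integrand is therefore integrable. It belongs to $N^+$, hence to $H^1$, and the integral vanishes. Consequently

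$$\|k+d\|^2+\lambda b(k+d)^2\ge J(k+d,\phi)\ge J(k,\phi)=\|k\|^2+\lambda b^2 .$$

So $k$ attains the minimum in (14), and a dilate of $k$ attains (13).

It remains to compute the minimum. On the axis, $(1+\phi)|S|^2=|Q|^2$, which gives $|\hat k|^2+\phi|S|^2=2\operatorname{Re}U$. Here $U=1-S$ for $\alpha=1$, and $U=pS-p^2+q^2/2$ for $\alpha=2$. By (20), $U$ is bounded and analytic in the half-plane, with $U=\mathcal E/p+O(p^{-2})$. Cauchy's theorem on large half-discs gives

$$J(k,\phi)=\frac1\pi\int\operatorname{Re}U(i\xi)\,d\xi=\mathcal E .$$

Optimality under dilation forces $\lambda b^2=\gamma\mathcal E$. By (14), $P_1=\mathcal E\lambda^{-\gamma}=(b^2/\gamma)^\gamma\mathcal E^{1-\gamma}$, as claimed. ∎

To match the unrestricted minimax MISE, one-sided estimation asymptotically needs $(P_1/P_2)^{1/(1-\gamma)}$ times as many observations. For the density, this factor is exactly $2\beta+2$. For the class $\beta=\alpha+1$ of Theorem 1, the constants are as follows.

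| $\alpha$ | Unrestricted, $P_2$ | Estimator (1), $P_{GL}$ | One-sided, $P_1$ | Sample size factor |
|---|---|---|---|---|
| 1 | 0.399 | 0.463 | 1.674 | 6 |
| 2 | 0.236 | 0.350 | 4.428 | about 169 |

In the same class, as $\alpha\to\infty$ through real values, $P_2\to1$ and $P_{GL}\sim\alpha^2/36$. By (9) and (15) with $\epsilon=1$, $P_1$ is at least of order $\alpha^3$. The advantage of the shifted estimator (1) over every one-sided estimator is therefore unbounded in $\alpha$.

## 8 Conclusion

A fractional derivative of order $\alpha>1/2$ is determined by the past of $F$, but over Sobolev balls it cannot be estimated efficiently from the past alone. At a point of positive density, and for $\beta>1/2$, the shortest fixed-length equal-tailed interval is asymptotically longer by the factor $\sqrt\rho$, with $\rho$ given by (6). For the MISE, Pinsker's constant is replaced by the strictly larger constant (13). Kernel estimators attain both bounds, and no nonlinear one-sided method improves on them.

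We have not found a closed form for (13) when $\alpha\notin\{1,2\}$. For those orders, Theorem 5 bounds it explicitly on both sides, and the bounds match as $\beta\to\infty$.
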